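# Sharp Limits on the Robustness of the Ho-Kalman Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much error in the Markov parameters the Ho-Kalman algorithm can absorb before it turns a stable system into an unstable model. Consider systems of order at most $n$, with settling time $\tau$ and least Hankel singular value $\sigma$. Up to absolute constants, the critical error in the Hankel matrix is $\sigma/(\min\{n,\log\tau\}\log\tau)$. The examples that attain it are single-input single-output, have real poles and Hankel condition number at most two, and persist however many Markov parameters are used. Below the critical level, the $\mathcal H_\infty$ error of the model is $O(\log\tau)$ times the error in the Hankel matrix. This factor is also sharp.

## 1 Introduction

A model of a stable plant should itself be stable and should have nearly the right frequency response. A standard way to obtain a model is to estimate the Markov parameters and pass them to the Ho-Kalman algorithm [4, 5]. Oymak and Ozay [10] gave a finite sample analysis of this procedure. Its deterministic core, their Theorem 5.3 and Corollary 5.4, bounds the error in the state-space matrices whenever the error in the Hankel matrix is at most a quarter of its least nonzero singular value. That result does not say whether the model is stable. Their experiments clip the singular values of the estimated state matrix before measuring the $\mathcal H_\infty$ error.

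Two lines of work bear on this issue. The first sharpens the bounds on the state-space matrices, for this algorithm or its variants, replacing the square-root dependence on the noise in [10] by a linear one [2, 7, 11, 14, 16]. The second modifies subspace methods so that stability is enforced [6, 8], since it has long been known that they can return unstable models. Neither locates the noise level at which the original algorithm fails. For example, take a first-order system with pole $a$ near one, Hankel singular value one, and Hankel error $\varepsilon$. The bound of [10] certifies stability for $\varepsilon\lesssim(1-a)^2$. The linear bounds certify it for $\varepsilon\lesssim1-a$, with an $\mathcal H_\infty$ error of order $\varepsilon/(1-a)$.

In this paper we find the worst-case answer for every order, up to absolute constants. In the first-order example, the threshold is $1/\log\frac1{1-a}$ and the error is $\varepsilon\log\frac1{1-a}$. Section 3 shows that no fixed fraction of the least singular value guarantees stability. The tolerable fraction decreases in inverse proportion to the order until it reaches $1/\log^2\tau$, where $\tau$ is the settling time. Section 4 proves the matching guarantee for any number of inputs and outputs, and Section 5 applies it to learning from a single trajectory. To our knowledge, both the lower bounds and the logarithmic guarantees are new.

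## 2 Problem Setup

We write $\|\cdot\|$ for the Euclidean or spectral norm, $X^*$ for the conjugate transpose, $X^\top$ for the transpose, and $\rho(X)$ for the spectral radius. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. The numbers $c,c_0,c_1,c',\tau_0$ are positive absolute constants.

Let $(A,B,C,D)$ be an observable and controllable system of order $n$, with $p$ inputs, $m$ outputs, and $\rho(A)<1$. The matrix $D$ is estimated directly and plays no role until Section 5. Put
$$g_k=CA^kB,\qquad \mathcal G(z)=C(zI-A)^{-1}B,\qquad \|\mathcal G\|_\infty=\max_{|z|=1}\|\mathcal G(z)\|.$$
The Hankel operator $\Gamma=(g_{i+j})_{i,j\ge0}$ has $n$ nonzero singular values. We denote the smallest by $\sigma$.

**Definition 2.1.** An integer $\tau\ge3$ is a *settling time* of the system if $\sum_{k\ge\tau}\|g_k\|\le\sigma/(100\tau)$.

If $\|g_k\|\le M\varrho^k$ with $\varrho<1$, any $\tau\ge\frac2{1-\varrho}\log\frac{100M}{\sigma(1-\varrho)^2}$ qualifies. Thus $\log\tau$ is essentially $\log\frac1{1-\varrho}$, with a doubly logarithmic dependence on $M/\sigma$.

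### 2.1 The Ho-Kalman Procedure

We study Algorithm 1 of [10] with Hankel dimensions $T_1=T_2=L\ge\tau$. Its inputs are the order $n$ and estimates $\hat g_0,\dots,\hat g_{2L-1}$. It forms the $L\times(L+1)$ block Hankel matrix $\hat H$ and its two submatrices
$$\hat H^-=(\hat g_{i+j})_{0\le i,j<L},\qquad \hat H^+=(\hat g_{i+j+1})_{0\le i,j<L}.$$
Let $U\Sigma V^*$ be the rank-$n$ truncated SVD of $\hat H^-$, and let $E=[I,0,\dots,0]^*$ have the appropriate size. The output is
$$\hat A=\Sigma^{-1/2}U^*\hat H^+V\Sigma^{-1/2},\qquad \hat B=\Sigma^{1/2}V^*E,\qquad \hat C=E^*U\Sigma^{1/2}.$$
Its transfer function is
$$\hat{\mathcal G}(z)=E^*\hat H^-V\,\big[U^*(z\hat H^--\hat H^+)V\big]^{-1}\,U^*\hat H^-E.\tag{2.1}$$

We write $H,H^-,H^+$ for the matrices formed from the true $g_k$. By Definition 2.1, the $n$th singular value of $H^-$ lies in $[0.99\sigma,\sigma]$. The hypothesis of [10, Corollary 5.4] is therefore, within one percent, $\|\hat H-H\|\le\sigma/4$. As in that result, the perturbation may be adversarial.

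## 3 Results on the Noise Tolerance

Let $\eta_*(n,\tau,L)$ be the supremum of the numbers $\eta$ with the following property: for every stable system of order at most $n$ with settling time $\tau$, the condition $\|\hat H-H\|\le\eta\sigma$ implies $\rho(\hat A)<1$. The algorithm is always given the true order.

**Theorem 3.1.** For all $n\ge1$ and $L\ge\tau\ge\tau_0$,
$$\eta_*(n,\tau,L)\asymp\frac1{\min\{n,\log\tau\}\,\log\tau}.$$

One direction is Theorem 4.1 below. The other follows from the next theorem, applied with order $\min\{n,\lfloor c\log\tau\rfloor\}$.

**Theorem 3.2.** Let $\tau\ge\tau_0$ and $1\le n\le c\log\tau$. There is a single-input single-output system of order $n$ with settling time $\tau$ such that:

- $A$ is symmetric with eigenvalues in $(0,1)$, and all Hankel singular values lie in $[1/2,1]$.
- For every $L\ge\tau$ there are real estimates $\hat g_k$ satisfying
$$\|\hat H-H\|\le\max_{|\zeta|=1}\Big|\sum_{k<2L}(\hat g_k-g_k)\zeta^k\Big|\lesssim\frac1{n\log\tau}\qquad\text{and}\qquad\rho(\hat A)\ge1+\frac1\tau.$$

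The system is well conditioned, the perturbation is small even in the $\mathcal H_\infty$ norm, and a longer window does not help.

Two effects produce the example. The perturbation is a short odd burst of $\mathcal H_\infty$ norm at most $\eta$, placed at the middle of the window. Its coefficients on one side sum to about $\kappa\asymp\eta\log\tau$. For a single slow mode with pole $a$ and Hankel singular value $\lambda$, the burst multiplies $1-a$ by approximately $\cos(2\kappa/\lambda)$. This accounts for the factor $\log\tau$. The factor $n$ arises because $n$ modes with singular values of order one can jointly imitate one mode with singular value of order $1/n$.

### 3.1 Other Realization Algorithms

The Ho-Kalman algorithm is *exact*: given noiseless data from an order-$n$ system, stable or not, it returns that system. When the order fills the window, exactness alone forces the $1/\log^2\tau$ barrier.

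**Proposition 3.3.** Let $L=\tau=n\ge\tau_0$. There are two single-input single-output systems of order $n$ whose $L\times(L+1)$ Hankel matrices differ by $O(1/\log^2\tau)$. The first has a finite impulse response of length $n$ and Hankel singular values in $[2/3,2]$. The second has a pole at $1$.

Every exact algorithm therefore returns a model that is not stable on an $O(\sigma/\log^2\tau)$ perturbation of the first system. Methods that enforce stability avoid this by giving up exactness.

## 4 From the Hankel Matrix to the Transfer Function

The next theorem shows that no system behaves worse than those of Theorem 3.2.

**Theorem 4.1.** Suppose the system has order $n$ and settling time $\tau\le L$, and that
$$\varepsilon:=\|\hat H-H\|\le\frac{c_0\,\sigma}{\min\{n,\log\tau\}\,\log\tau}.\tag{4.1}$$
Then $\rho(\hat A)<1$ and
$$\|\hat{\mathcal G}-\mathcal G\|_\infty\lesssim\varepsilon\log\tau.\tag{4.2}$$

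**Remark.** The constants do not depend on $n$, $m$, $p$, $L$ or $\|H\|/\sigma$. No separation of the poles or of the nonzero Hankel singular values is needed, and $A$ need not be diagonalizable.

The logarithm in (4.2) cannot be removed, even for one state and vanishing noise.

**Proposition 4.2.** Let $L\ge\tau\ge\tau_0$. There is a first-order system with $\sigma=1$ and settling time $\tau$ such that, for all sufficiently small $\varepsilon>0$, some estimate with $\|\hat H-H\|\le\varepsilon$ gives $\|\hat{\mathcal G}-\mathcal G\|_\infty\gtrsim\varepsilon\log\tau$.

## 5 Non-Asymptotic Identification in the $\mathcal H_\infty$ Norm

We now use the data model of [10]:
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+z_t,\qquad x_1=0.$$
Here $u_t,w_t,z_t$ are independent centered Gaussian vectors with covariances $\sigma_u^2I$, $\sigma_w^2I$, $\sigma_z^2I$. Let $T=2L+1$ and $\bar N=N+T-1$. Regressing $y_t$ on $(u_t,\dots,u_{t-T+1})$ for $T\le t\le\bar N$ gives $\hat D,\hat g_0,\dots,\hat g_{2L-1}$. Put
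$$s^2=\sigma_z^2+\sigma_w^2\|C(zI-A)^{-1}\|_\infty^2,\qquad \beta_T=\sum_{k\ge T-1}\|g_k\|.$$

**Corollary 5.1.** Let $L\ge\tau$ and $0<\gamma<1$. For a sufficiently large constant $c'$, suppose $N\ge c'Tp\log^2(2Tp)\log^2(2\bar Np)$, and suppose that
$$\varepsilon_N:=c'\frac s{\sigma_u}\sqrt{\frac{T(m+p+\log(T/\gamma))}N}+4\sqrt T\beta_T$$
is at most the right side of (4.1). Then, with probability at least $1-\gamma-(2\bar Np)^{-\log^2(2Tp)\log(2\bar Np)}$, the Ho-Kalman model is stable and
$$\|(\hat D+\hat{\mathcal G})-(D+\mathcal G)\|_\infty\lesssim\varepsilon_N\log\tau.$$

The number $\varepsilon_N$ bounds the $\mathcal H_\infty$ error in the first $T$ least-squares coefficients. Converting these coefficients into a stable model of order $n$ thus costs one logarithm and requires no clipping.

## 6 Conclusions

The robustness theorem of [10] extends from the state-space matrices to stability and to the $\mathcal H_\infty$ norm. The extension costs a factor $\min\{n,\log\tau\}\log\tau$ in the admissible noise and a factor $\log\tau$ in the error, and both factors are necessary.

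We have treated the Hankel shape $T_1=T_2$ and have not optimized constants. Our lower bounds use adversarial perturbations. It remains open whether the logarithms in Corollary 5.1 can be reduced for Gaussian noise.

## Appendix A. Proof of the Lower Bounds

In the appendices, $\zeta=e^{i\theta}$ with $|\theta|\le\pi$, and an integral without limits is the average over the unit circle. We identify a sequence $(y_k)$ with the function $\sum_ky_k\zeta^k$. The projection $P_+$ keeps the frequencies $k\ge0$, and $P_-=I-P_+$.

To prove Theorem 3.2, we find a vector $v$ in the dominant eigenspace of $\hat H^-$ with $v^\top\hat H^+v>v^\top\hat H^-v$. Lemma A.1 reduces this to a question about a kernel, Lemma A.2 computes the kernel, and Lemma A.3 supplies a direction in which it is negative.

### A.1 Construction

Set $\delta=\tau^{-1/2}$ and $K=\lfloor\tau^{c_1}\rfloor$, and assume $n\le\log K$. The notation $\tilde O(\delta^a)$ stands for a scalar, vector or matrix of norm at most $K^{O(1)}\delta^a$, where the exponent of $K$ does not depend on $c_1$. We choose $c_1$ small and then $\tau_0$ large, so that each such power of $K$ is at most $\delta^{-1/10}$.

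**The system.** For $1\le j\le n$, let $x_j=1+j/n$ and $\lambda_j=1/x_j$. Put $\Lambda=\operatorname{diag}(\lambda_j)$ and
$$F=\Big(\frac\delta{\lambda_i+\lambda_j}\Big)_{i,j},\qquad A=(I-F)(I+F)^{-1},\qquad B=C^\top=\sqrt{2\delta}\,(I+F)^{-1}\mathbf 1.$$
This is the bilinear transform of a balanced canonical form [9].

The Cauchy matrix $\mathcal C=(1/(x_i+x_j))$ is positive definite, and Cauchy's determinant formula gives
$$(\mathcal C^{-1})_{jj}=2x_j\prod_{i\ne j}\Big(\frac{x_i+x_j}{x_i-x_j}\Big)^2\le4\Big(\frac{(4n)^{n-1}}{(j-1)!\,(n-j)!}\Big)^2\le4(8e)^{2n}.$$
Hence
$$\|\mathcal C^{-1}\|=\tilde O(1).\tag{A.1}$$
Since $F=\delta\Lambda^{-1}\mathcal C\Lambda^{-1}$ and $\|F\|\le n\delta$, the eigenvalues of $A$ lie in $(0,1-\delta^{3/2}]$. In particular,
$$\|A^k\|\le\exp(-\tau^{1/4}/3)\qquad\text{for }k\ge\tau/3.\tag{A.2}$$

The identity $F\Lambda+\Lambda F=\delta\mathbf 1\mathbf 1^\top$ gives $\Lambda-A\Lambda A=BB^\top$, so both Gramians equal $\Lambda$. The system is therefore minimal, with Hankel singular values $\lambda_j\in[1/2,1]$. The bound $\|A\|\le1-\delta^{3/2}$ also shows that $\tau$ is a settling time.

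**The perturbation.** Let $x_*=x_1$ if $n\le20$, and $x_*=n/10$ otherwise. Put
$$\kappa=\frac\pi{2x_*},\qquad \eta=\frac{\pi\kappa}{\log K}\asymp\frac1{n\log K}.$$
Define an odd sequence $d$, and the estimates, by
$$d_k=\frac\eta{\pi k}\Big(1-\frac{|k|}K\Big)\quad(0<|k|\le K),\qquad d_k=0\ \text{ otherwise},\qquad \hat g_k=g_k+d_{k-L+1}.$$
The function $h(\theta)=2\sum_{k\ge1}d_k\sin k\theta$ is a Fejér mean of $\eta(\operatorname{sgn}\theta-\theta/\pi)$, so $|h|\le\eta$. The norm of a Hankel matrix is at most the supremum norm of any function with those Fourier coefficients. This proves the bound on the perturbation in Theorem 3.2.

### A.2 Reduction to a Kernel

Let $\Delta=\hat H^--H^-$ and $\Delta'=\Delta-(\hat H^+-H^+)$. Both matrices are real symmetric, with $\|\Delta\|\le\eta$ and $\|\Delta'\|\le2\eta$. Define $b,b'\in\mathbb R^L$ by
$$b_{L-1-i}=\sum_{k\ge-i}d_k,\qquad b'_{L-1-i}=d_{-i}\qquad(0\le i<L).$$
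These entries vanish for $i\ge K$. For complex $x,y$ of modulus at most $2x_*$, put
$$q(x)=x(I-x\Delta)^{-1}b,\qquad \Phi(x,y)=q(x)^\top b'+q(y)^\top b'+q(x)^\top\Delta'q(y).$$
These functions are analytic because $|x|\eta\le\pi^2/\log K\le1/2$.

The matrix $\hat H^-$ has $n$ eigenvalues above $1/3$, and its other eigenvalues lie in $[-\eta,\eta]$. Let $\hat P$ be the orthogonal projection onto the span of the top $n$ eigenvectors.

**Lemma A.1.** There are vectors $w_1,\dots,w_n\in\operatorname{ran}\hat P$, each of norm $O(1)$, such that
$$w_i^\top(\hat H^--\hat H^+)w_j=2\delta\Big[\frac1{x_i+x_j}+\Phi(x_i,x_j)\Big]+\tilde O(\delta^{3/2}).$$

**Proof.** Let $\mathcal O$ be the matrix with rows $CA^k$ for $0\le k<L$, and let $o_j$ be its columns. Then
$$H^-=\mathcal O\mathcal O^\top,\qquad H^+=\mathcal OA\mathcal O^\top,\qquad\|\mathcal O\|\le1.$$
Every nonzero entry of $\Delta$ or $\Delta'$ has a row or column index at least $L/3$. So (A.2) gives
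$$\mathcal O^\top\mathcal O=\Lambda+\tilde O(\delta^2),\qquad \mathcal O^\top\Delta\mathcal O=\tilde O(\delta^2),\qquad \mathcal O^\top\Delta'\mathcal O=\tilde O(\delta^2).\tag{A.3}$$

Extend $o_j$ by zero to $\mathbb Z$. Since $I-A=\tilde O(\delta)$, its first difference is $\sqrt{2\delta}$ times the unit impulse at $0$, plus $\tilde O(\delta)$ in $\ell_2$. Summation by parts gives
$$(\Delta o_j)_{L-1-i}=\sum_k\Big(\sum_{l\ge k-i}d_l\Big)\big(o_j(k)-o_j(k-1)\big).$$
The same formula holds for $\Delta'$, with $d_{k-i}$ in place of the inner sum. Both kernels are supported on $|k-i|\le K$, because $\sum_ld_l=0$. Therefore
$$\Delta o_j=\sqrt{2\delta}\,b+\tilde O(\delta),\qquad \Delta'o_j=\sqrt{2\delta}\,b'+\tilde O(\delta).\tag{A.4}$$

Set $v_j=(I-x_j\Delta)^{-1}o_j$. By (A.4),
$$v_j=o_j+\sqrt{2\delta}\,q(x_j)+\tilde O(\delta).$$
The expansion $(I-x\Delta)^{-1}=I+x\Delta+x^2\Delta(I-x\Delta)^{-1}\Delta$, with (A.3) and (A.4), shows that $\mathcal O^\top v_j=\lambda_je_j+\tilde O(\delta)$, where $e_j$ is the $j$th coordinate vector. Since $I-A=2F+\tilde O(\delta^2)$, we obtain
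$$v_i^\top(H^--H^+)v_j=\frac{2\delta}{x_i+x_j}+\tilde O(\delta^2),\qquad v_i^\top\Delta'v_j=2\delta\,\Phi(x_i,x_j)+\tilde O(\delta^{3/2}).$$

It remains to replace $v_j$ by $w_j=\hat Pv_j$. We have
$$(\hat H^--\lambda_jI)v_j=\mathcal O(\mathcal O^\top v_j-\lambda_je_j)=\tilde O(\delta),$$
so the spectral gap gives $v_j-w_j=\tilde O(\delta)$. Also $(\hat H^--\hat H^+)v_j=\tilde O(\delta^{1/2})$. The replacement thus changes the bilinear form by $\tilde O(\delta^{3/2})$. ∎

### A.3 Effect of the Burst

**Lemma A.2.** Uniformly for $|x|,|y|\le2x_*$,
$$\Phi(x,y)=-\int_0^\kappa\sin\big((x+y)s\big)\,ds+O(\eta).$$

**Proof.** We first separate the two ends of the window. Expand $q(x)=\sum_{k\ge1}x^k\Delta^{k-1}b$. The $k$th term is supported within distance $kK$ of one end. As $L\ge10K^2$, the first $K$ terms and their contributions to $\Phi$ are unchanged if we replace the window by two half-lines, one indexed from each end. In either model the remaining terms contribute $2^{-K}\tilde O(1)=O(\eta)$.

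On the half-lines, write $q(x)=(q_x^{\rm l},q_x^{\rm r})$ and let $\chi=\sum_kd_{-k}\zeta^k=-ih$. The operator $\Delta$ maps the left half-line to the right one by $Xf=P_+(\chi f)$. It maps the right one to the left one by $X^\top=-X$. For $\Delta'$, the left-to-right symbol is $(1-\zeta)\chi$. The vectors $b,b'$ lie on the right half-line and equal $P_+(\chi/(1-\zeta))$ and $P_+\chi$. Note that $\chi/(1-\zeta)$ is a trigonometric polynomial.

The equation $q=x\Delta q+xb$ now says that $q_x^{\rm l}\pm iq_x^{\rm r}=f_{\pm x}$, where $f_x$ is the unique solution in $\ell_2(\mathbb N)$ of
$$P_+\big((1-xh)f_x\big)=xP_+\big(h/(1-\zeta)\big).$$
We solve this by Wiener-Hopf factorization. Let
$$\ell_\pm=P_\pm\log(1-xh),\qquad\mu_x(\zeta)=\exp\big(\ell_+(1)-\ell_+(\zeta)\big).$$
Since $h(0)=0$, we have $(1-xh)\mu_x=\exp(\ell_-(\zeta)-\ell_-(1))$. This function is analytic on $\{|\zeta|\ge1\}\cup\{\infty\}$ and equals one at $\zeta=1$. Hence $((1-xh)\mu_x-1)/(1-\zeta)$ has only negative frequencies, which shows that $f_x=(\mu_x-1)/(1-\zeta)$.

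Consequently $\Phi(x,y)=\mathcal I(x,y)+\mathcal I(y,x)+O(\eta)$, where
$$\mathcal I(x,y)=\int q_x^{\rm r}(\bar\zeta)\,\chi\,\big[1+(1-\zeta)q_y^{\rm l}\big]=\int\frac{\mu_x-\mu_{-x}}{2i}(\bar\zeta)\;\frac{\mu_y+\mu_{-y}}2(\zeta)\;\frac{\chi}{1-\bar\zeta}.\tag{A.5}$$

We now estimate the factors. The Dirichlet kernel bound gives $\|P_+h^k\|_\infty\lesssim\eta^k\log(kK)$. Since $|x|\eta\lesssim1/\log K$, it follows that
$$\ell_+=ix\sum_{k\ge1}d_k\zeta^k+O(1/\log K).$$
By summation by parts, $\sum_{k\ge1}d_k\zeta^k=\frac\eta\pi\log\min\{K,1/|\theta|\}+O(\eta)$. Thus
$$\mu_x(\zeta)=e^{ixs(\theta)}+O(1/\log K),\qquad s(\theta)=\frac\eta\pi\log\max\{1,K|\theta|\},$$
and $|x|s(\theta)=O(1)$.

Similarly, $|h|\le\eta K|\theta|$ and $|h-\eta\operatorname{sgn}\theta|\lesssim\eta\,(|\theta|+1/(K|\theta|))$. Therefore $\chi/(1-\bar\zeta)$ differs from $-\eta|\theta|^{-1}\mathbf 1_{\{1/K\le|\theta|\le1\}}$ by $O(\eta)$ in $L^1$. Substituting into (A.5) and changing the variable to $s$ gives
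$$\mathcal I(x,y)=-\int_0^\kappa\sin(xs)\cos(ys)\,ds+O(\eta).$$
Adding $\mathcal I(y,x)$ completes the proof. ∎

### A.4 Imitating One Weak Mode

The next lemma is an instance of Hermite's formula for rational interpolation [18].

**Lemma A.3.** There is $\alpha\in\mathbb R^n$ with $\alpha^\top\mathcal C\alpha\le0.51/x_*$ such that every $f$ analytic on $|x|\le2x_*$ satisfies
$$\Big|f(x_*)-\sum_j\alpha_jf(x_j)\Big|\le10^{-4}\max_{|x|=2x_*}|f(x)|.$$

**Proof.** If $n\le20$, take $\alpha=e_1$. Otherwise $x_*>2$. Let $\beta(x)=\prod_j\frac{x-x_j}{x+x_j}$, and define $\alpha$ by the partial fraction expansion
$$Q(x):=\frac{\beta(x_*)}{(x-x_*)\beta(x)}=\frac1{x-x_*}-\sum_j\frac{\alpha_j}{x-x_j}.$$
For real $x>2$ we have $\beta(x)=\exp(-2\sum_j\operatorname{artanh}(x_j/x))$. Hence
$$\beta(x_*)\le\frac{\beta(x_*)}{\beta(2x_*)}\le e^{-n/x_*}=e^{-10}.$$

On the imaginary axis, $|\beta|=1$. With the measure $|dx|/2\pi$ on that axis, the inner product of $1/(x-a)$ and $1/(x-a')$ is $1/(a+a')$ for $a,a'>0$. The triangle inequality gives $\alpha^\top\mathcal C\alpha\le(1+e^{-10})^2/(2x_*)$.

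On the circle $|x|=2x_*$ we have $|\beta(x)|\ge\beta(2x_*)$, so $|Q|\le e^{-10}/x_*$. The interpolation error equals $\frac1{2\pi i}\oint fQ\,dx$ over this circle. It is therefore at most $2e^{-10}\max|f|$. ∎

### A.5 Proof of Theorem 3.2

We have $\kappa x_*=\pi/2$ and $\eta x_*=O(1/\log K)$. For large $K$, Lemma A.2 thus gives
$$\Phi(x_*,x_*)\le-\frac{0.99}{x_*},\qquad \max_{|x|,|y|\le2x_*}|\Phi|\le\kappa\sinh(2\pi)+O(\eta)\le\frac{430}{x_*}.$$
Applying Lemma A.3 in each variable shows that $\sum_{i,j}\alpha_i\alpha_j\Phi(x_i,x_j)$ is within $0.09/x_*$ of $\Phi(x_*,x_*)$. Therefore
$$\sum_{i,j}\alpha_i\alpha_j\Big[\frac1{x_i+x_j}+\Phi(x_i,x_j)\Big]\le\frac{0.51-0.99+0.09}{x_*}\le-\frac1{3x_*}.$$

By (A.1), $\alpha=\tilde O(1)$. So Lemma A.1 shows that $v=\sum_j\alpha_jw_j\in\operatorname{ran}\hat P$ satisfies
$$v^\top(\hat H^+-\hat H^-)v\ge\frac\delta{2x_*},\qquad 0<v^\top\hat H^-v=\tilde O(1).$$
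The top eigenvalues of $\hat H^-$ are positive, so $U=V$ and $\hat A$ is symmetric. Its largest eigenvalue is the maximum of $v^\top\hat H^+v/v^\top\hat H^-v$ over nonzero $v\in\operatorname{ran}\hat P$. This is at least $1+\delta^2=1+1/\tau$. ∎

### A.6 Proof of Proposition 3.3

Let $Z$ be the $n\times n$ lower shift and $J$ the reversal matrix. Put
$$\Psi=I+\sum_{k=1}^{n-1}\frac{Z^k}{2\pi(n-k)},\qquad \Psi^{-1}=\sum_{k<n}\varphi_kZ^k.$$
The Hilbert matrix has norm at most $\pi$, so entrywise comparison gives $\|\Psi-I\|\le1/2$. Take $g_k=\varphi_{n-1-k}$ for $k<n$, and $g_k=0$ afterwards. Then $H^-=J\Psi^{-1}$, which gives the stated singular values. Also $H^+=JZ\Psi^{-1}$, so
$$Y:=(H^--H^+)^{-1}=\Psi(I-Z)^{-1}J.$$

Set $\hat g_k=g_k+t/(2n-k)$ for $k<2n$. Then $\|\hat H-H\|\le\pi t$ and $\hat H^--\hat H^+=Y^{-1}-tY'$, for a matrix $Y'$ independent of $t$. Both $Y$ and $Y'$ are entrywise nonnegative. Numbering rows and columns from the last one, starting at zero, we have
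$$Y_{ij}\ge\frac1{2\pi}\log\frac n{i+j+1},\qquad Y'_{ij}=\frac1{(i+j+1)(i+j+2)}.$$

Let $x$ be the indicator vector of $\{i<k_0\}$, where $k_0=\lfloor\sqrt n\rfloor$. For $i<k_0$, telescoping gives $(Y'x)_i\ge1/(2(i+1))$. Thus, entrywise,
$$YY'x\ge\frac1{4\pi}\log\Big(\frac n{2k_0}\Big)\log(k_0)\;x.$$
By the Perron-Frobenius theorem, $YY'$ has a real eigenvalue $\lambda\gtrsim\log^2n$.

With $t=1/\lambda$, the matrix $\hat H^--\hat H^+$ is singular while $\hat H^-$ is invertible. Invertibility implies that $\hat g_0,\dots,\hat g_{2n-1}$ obey a linear recurrence of length $n$. They are therefore the first Markov parameters of an order-$n$ system with state matrix $(\hat H^-)^{-1}\hat H^+$, and this matrix has the eigenvalue $1$. ∎

### A.7 Proof of Proposition 4.2

Let $a=(1-\tau^{-1/2})^{1/2}$ and $g_k=(1-a^2)a^k$. Then $\sigma=1$ and $\tau$ is a settling time. Add $\epsilon_k=\varepsilon/(\pi(k+1))$ to $g_k$ for $k\le\sqrt\tau/4$. Comparison with the Hilbert matrix gives $\|\hat H-H\|\le\varepsilon$.

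As $\varepsilon\to0$, the top eigenvector of $\hat H^-$ tends to the direction of $v=(a^k)_{k<L}$. Since $H^+=aH^-$, the returned pole $\hat a$ satisfies
$$a-\hat a=\frac{\sum_k\epsilon_k\,a^{k-1}\big(a^2-k(1-a^2)\big)}{v^\top H^-v}+o(\varepsilon).$$
The coefficient of each $\epsilon_k$ is at least $3/8$, and $v^\top H^-v\le1/(1-a^2)$. Hence $a-\hat a\gtrsim(1-a^2)\,\varepsilon\log\tau$ for small $\varepsilon$.

The operator $\Gamma$ is the orthogonal projection onto the span of $(a^k)_{k\ge0}$. The Hankel operator of the model has range in the span of $(\hat a^k)_{k\ge0}$. Their distance is at least the sine of the angle between these two sequences, which is $|a-\hat a|/(1-a\hat a)\gtrsim\varepsilon\log\tau$. The $\mathcal H_\infty$ norm dominates the Hankel norm. ∎

## Appendix B. Proof of Theorem 4.1

Write $\ell=\log\tau$ and $\nu=\min\{n,\ell\}$. We carry out the perturbation argument in a norm adapted to one frequency. In this norm the noise costs $\varepsilon\ell$, and inverting the system costs $\nu/\sigma$.

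Let $\mathcal H_2=\operatorname{ran}P_+$, with values in a finite-dimensional space, and let $S$ be multiplication by $\zeta$ on $\mathcal H_2$. We use three classical theorems [12, 15].

- **Nehari-Page.** If the block Hankel operator $(a_{i+j})_{i,j\ge0}$ has norm at most one, there is a matrix function $\phi$ with $\|\phi\|_\infty\le1$ whose $k$th Fourier coefficient is $a_k$ for all $k\ge0$.
- **Beurling-Lax.** A finite-dimensional $S^*$-invariant subspace of $\mathcal H_2$ equals $\mathcal H_2\ominus\Theta\mathcal H_2$, where $\Theta$ is bounded and analytic in the disk and unitary on the circle. In the scalar case, evaluation at a point $s$ of the disk has squared norm $(1-|\Theta(s)|^2)/(1-|s|^2)$ on this subspace.
- **Commutant lifting.** If $Y$ maps one $S^*$-invariant subspace into another and $YS^*=S^*Y$, then $Yy=P_+(\Psi^*y)$ for a bounded analytic $\Psi$ with $\|\Psi\|_\infty=\|Y\|$.

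### B.1 Reductions

The first lemma is of a known type [1, 13]. We include a proof for block matrices.

**Lemma B.1.** There is a matrix function $\phi$ with $\|\phi\|_\infty\le11\varepsilon$ whose $k$th Fourier coefficient is $\epsilon_k:=\hat g_k-g_k$ for $0\le k<2L$.

**Proof.** Let $q=\lfloor L/2\rfloor$. For any contiguous $q\times q$ block submatrix of $\hat H-H$, the polynomial $q^{-1}\sum\epsilon_{i+j}\zeta^{i+j}$, summed over that submatrix, is bounded by $\varepsilon$. Add these polynomials for the submatrices starting at $(0,0)$, $(0,q)$ and $(q,q)$. Their sum $\phi_0$ is bounded by $3\varepsilon$ and has the required coefficients for $q-1\le k\le3q-1$.

After subtracting $\phi_0$, the remaining coefficients form an $L\times(L+1)$ block Hankel matrix of norm at most $4\varepsilon$. The infinite Hankel matrix of the part with $k<q-1$ is an upper left corner of this matrix, padded by zeros. The Nehari-Page theorem extends that part to negative $k$ with norm at most $4\varepsilon$. After reversing the indices, the same argument applies to the part with $k\ge3q$ and the lower right corner. It extends that part to $k\ge2L$. Add the three functions. ∎

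Along the segment from $g$ to $\hat g$, the $n$th singular value of $\hat H^-$ is at least $0.99\sigma-\varepsilon$, and the next one is at most $\varepsilon$. So the spectrum of $\hat A$ moves continuously, starting from that of $A$. It suffices to prove, under (4.1), that no $z$ with $|z|=1$ is an eigenvalue of $\hat A$, and that $\|\hat{\mathcal G}(z)-\mathcal G(z)\|\lesssim\varepsilon\ell$.

Replacing $g_k,\hat g_k$ by $z^{-k}g_k,z^{-k}\hat g_k$ multiplies the Hankel matrices by diagonal unitaries and replaces $A,\hat A$ by $A/z,\hat A/z$. Allowing complex coefficients, we may therefore take $z=1$.

Next replace every block $g$ by its Hermitian dilation $\left(\begin{smallmatrix}0&g\\g^*&0\end{smallmatrix}\right)$. This preserves $\sigma$, $\tau$, the bound $\|\hat H^--H^-\|\le\varepsilon$, and the conclusion of Lemma B.1. Now $\Gamma$ and $\hat H^\pm$ are Hermitian, and $\Gamma$ has rank $2n$.

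Let $\mathcal V$ be spanned by the eigenvectors of $\hat H^-$ for the $2n$ eigenvalues of largest modulus. In the original notation, $\mathcal V=\operatorname{ran}U\oplus\operatorname{ran}V$. For a linear bijection $W$ onto $\mathcal V$, put
$$M=W^*(\hat H^--\hat H^+)W,\qquad b=W^*\hat H^-E.$$
By (2.1), it remains to prove that
$$M\text{ is invertible}\qquad\text{and}\qquad\Big\|b^*M^{-1}b-\sum_kg_k\Big\|\lesssim\varepsilon\ell.\tag{B.1}$$
Neither assertion depends on the choice of $W$.

### B.2 A Norm Adapted to One Frequency

Let $r=1-1/(16\tau)$, so that $\operatorname{artanh}r\lesssim\ell$. For vector functions on the circle, write $|y|$ for the pointwise norm and $\|y\|$ for the $L^2$ norm. Define
$$[f]_s^2=\int|f|^2\frac{1-s^2}{|1-s\zeta|^2},\qquad \|y\|_\star=\max_{0\le s\le r}\,[(1-r\zeta)y]_s.$$
This is modeled on the Garsia norm [3], restricted to one radius. It is monotone in $|y|$ and unchanged under $y\mapsto\check y$, where $\check y(\zeta)=y(\bar\zeta)$. We also write $\|\cdot\|_\star$ for the induced operator norm.

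**Lemma B.2.**

(a) $\|y\|/(4\sqrt\tau)\le\|y\|_\star\le2\|y\|$.

(b) $\int|1-\zeta|\,|y|^2\lesssim\ell\|y\|_\star^2$ and $\int|y|\lesssim\ell\|y\|_\star$.

(c) $\|P_+y\|_\star\lesssim\ell\|y\|_\star$. If $P_+y$ lies in an $S^*$-invariant subspace of dimension at most $2n$, then $\|P_+y\|_\star\lesssim\nu\|y\|_\star$.

**Proof.** (a) Take $s=r$ for the lower bound. For the upper bound, use $|1-r\zeta|\le2|1-s\zeta|$.

(b) Put $w=|1-r\zeta|$. Then
$$\int_0^r\frac{ds}{|1-s\zeta|^2}\ge\int_0^r\frac{ds}{(w+r-s)^2}\ge\frac1{4w}.$$
Hence $\int|f|^2/w\le4\operatorname{artanh}(r)\max_s[f]_s^2$ for every $f$. Apply this to $f=(1-r\zeta)y$ and to $f=1$. The two claims follow from $|1-\zeta|\le2w$ and the Cauchy-Schwarz inequality.

(c) Let $x=P_+y$ and $f=(\zeta-r)x$, and note that $|\zeta-r|=|1-r\zeta|$. The function $f-f(s)$ is analytic and vanishes at $s$. By the Poisson formula, it is orthogonal in $[\cdot]_s$ to every function with only nonpositive frequencies. It differs from $(\zeta-r)y$ by such a function, so
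$$[f-f(s)]_s\le\|y\|_\star.$$

It remains to bound $|f(s)|$. Put $f_s=(f-f(s))/(\zeta-s)$. The last display says that $\|f_s\|\le\|y\|_\star/\sqrt{1-s^2}$. Therefore
$$|f'(s)|=|f_s(s)|\le\frac{\|y\|_\star}{1-s^2}.$$
Since $f(r)=0$, integration gives $|f(s)|\le\operatorname{artanh}(r)\|y\|_\star$. This proves the first claim.

For the second claim, observe that $f_s=x+(s-r)S^*(I-sS^*)^{-1}x$ lies in the same invariant subspace as $x$. By the Cayley-Hamilton theorem, the coordinates of its elements are orthogonal to $\beta\mathcal H_2$, for a scalar Blaschke product $\beta$ with at most $2n$ zeros $a_j$. The bound on $|f'(s)|$ thus improves by the factor $(1-|\beta(s)|^2)^{1/2}$. With $t=\operatorname{artanh}s$,
$$(1-|\beta(s)|^2)^{1/2}\le\sum_j\frac{\sqrt{(1-|a_j|^2)(1-s^2)}}{1-|a_j|s}=\sum_j\operatorname{sech}(t-\operatorname{artanh}|a_j|).$$
Integrating in $t$ gives $|f(s)|\le2\pi n\|y\|_\star$. ∎

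### B.3 Inverting the True System

Let $\mathcal K=\operatorname{ran}\Gamma\subset\mathcal H_2$. This subspace is $S^*$-invariant because $S^*\Gamma=\Gamma S$. Write $\mathcal K=\mathcal H_2\ominus\Theta\mathcal H_2$. The orthogonal projections of $L^2$ onto $\mathcal K$ and onto the window $0\le k<L$ are
$$P=P_+-\Theta P_+\Theta^*,\qquad \Pi=P_+-\zeta^LP_+\zeta^{-L}.$$
Definition 2.1 gives
$$\|(I-\Pi)P\|\le\|S^{*\tau}|_{\mathcal K}\|\le\frac{\|S^{*\tau}\Gamma\|}\sigma\le\frac1{100\tau}.\tag{B.2}$$

Let $\Gamma^{-1}$ be the inverse of $\Gamma$ on $\mathcal K$, and put $R=(I-S^*)|_{\mathcal K}$. Define the dual norm on $\mathcal K$ by
$$\|f\|_\diamond=\max\{|\langle f,u\rangle|:u\in\mathcal K,\ \|u\|_\star\le1\}.$$

**Lemma B.3.**

(a) $\|\Gamma^{-1}\|_\star\lesssim\nu/\sigma$.

(b) For $f\in\mathcal K$, both $\|R^{-1}f\|_\star$ and $\|(R^*)^{-1}f\|_\star$ are at most $24\|f\|_\diamond$.

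**Proof.** (a) For $y\in\mathcal K$, let $(\mathcal Jy)(\zeta)=\bar\zeta\,(\Theta^*y)(\bar\zeta)$. This map sends $\mathcal K$ into $\mathcal H_2$, preserves both $\|\cdot\|$ and $\|\cdot\|_\star$, and satisfies $\mathcal JPS=S^*\mathcal J$. In particular, $\mathcal J\mathcal K$ is $S^*$-invariant and has dimension $2n$.

On $\mathcal K$ we have $\Gamma^{-1}S^*=PS\Gamma^{-1}$, so $\mathcal J\Gamma^{-1}$ commutes with $S^*$. Commutant lifting gives $\mathcal J\Gamma^{-1}y=P_+(\Psi^*y)$ with $\|\Psi\|_\infty=1/\sigma$. Now apply the second claim of Lemma B.2(c).

(b) Let $y\in\mathcal K$. Splitting its coefficients into blocks of length $\tau$ and using (B.2) gives
$$\sup|y|\le2\sqrt\tau\|y\|\le8\tau\|y\|_\star.$$
Choose $s$ attaining the maximum in $\|y\|_\star$. Then
$$[(1-\zeta)y]_s\ge\|y\|_\star-(1-r)\sup|y|\ge\tfrac12\|y\|_\star.$$

Consider the test function
$$u=(1-s)(I-sS^*)^{-1}y=(1-s)\frac{\zeta y-sy(s)}{\zeta-s}\in\mathcal K.$$
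The Poisson formula gives $(1-s)|y(s)|\le(1-rs)|y(s)|\le\|y\|_\star$. Hence
$$\|u\|_\star\le\|y\|_\star+2(1-s)|y(s)|\le3\|y\|_\star.$$
On the other hand,
$$\operatorname{Re}\langle Ru,y\rangle=(1-s)\int\operatorname{Re}\Big(\frac{1-\zeta}{1-s\zeta}\Big)|y|^2=\tfrac12[(1-\zeta)y]_s^2\ge\tfrac18\|y\|_\star^2.$$
Thus $\|y\|_\star\le24\|R^*y\|_\diamond$, which is the bound for $(R^*)^{-1}$. The bound for $R^{-1}$ follows by duality. ∎

### B.4 Robustness of the Dominant Subspace

Put $\Delta=\hat H^--H^-$. If $v\in\mathcal V$ and $Pv=0$, then $\hat H^-v=\Delta v$. This forces $v=0$, since $\|\hat H^-v\|\ge(0.99\sigma-\varepsilon)\|v\|$ on $\mathcal V$. So there is a unique linear bijection $W:\mathcal K\to\mathcal V$ with $PW=I$. We use this $W$ in (B.1).

**Lemma B.4.** $\|W\|_\star\le2$.

**Proof.** Lemma B.2(c) gives $\|P\|_\star,\|\Pi\|_\star\lesssim\ell$. By (B.2) and Lemma B.2(a), both $(I-\Pi)P$ and its adjoint $P-P\Pi$ have $\star$-norm at most $0.1$. In particular, $\|P\Pi\|_\star\lesssim\ell$.

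For $y$ supported in the window, $\Delta y=\Pi(\phi\check y)$. Hence
$$\|\Delta y\|_\star+\|P\Delta y\|_\star\lesssim\varepsilon\ell\,\|y\|_\star.\tag{B.3}$$

Since $H^-=\Pi\Gamma\Pi$, $\Pi W=W$ and $\Gamma W=\Gamma|_{\mathcal K}$, we have
$$Y:=\hat H^-W\Gamma^{-1}=\Pi|_{\mathcal K}+\Delta W\Gamma^{-1}.$$
The range of $Y$ lies in $\mathcal V$, so $Y=W(PY)$.

Suppose that $\|W\|_\star\le2$. By (B.3) and Lemma B.3(a), the maps $\Delta W\Gamma^{-1}$ and $P\Delta W\Gamma^{-1}$ have $\star$-norm $O(\varepsilon\ell\nu/\sigma)$. This is at most $0.1$ when $c_0$ is small. Then $\|Y\|_\star\le1.2$ and $\|PY-I\|_\star\le0.2$, so in fact $\|W\|_\star\le1.5$.

The same implication holds with $\Delta$ replaced by $t\Delta$ for $0\le t\le1$. Its conclusion holds unconditionally at $t=0$, and $W$ depends continuously on $t$. The bound therefore holds at $t=1$. ∎

### B.5 Completing the Proof

The map $W$ takes values in the window and satisfies $PW=I$. So the noiseless parts of $M$ and $b$ do not depend on $W$:
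$$M=M_0+M_1,\qquad M_0=R\Gamma=\Gamma R^*\ \text{ on }\mathcal K,\qquad b=\Gamma E+b_1.$$
For $y,u\in\mathcal K$ and a constant vector $a$, the noise terms are
$$\langle M_1y,u\rangle=\int(1-\bar\zeta)\,(Wu)^*\,\phi\,(Wy)(\bar\zeta),\qquad \langle b_1a,u\rangle=\int(Wu)^*\phi\,a.$$
Lemmas B.1, B.2(b) and B.4 give
$$\|M_1y\|_\diamond\lesssim\varepsilon\ell\|y\|_\star,\qquad \|b_1a\|_\diamond\lesssim\varepsilon\ell|a|.\tag{B.4}$$

Lemma B.3 gives $\|M_0^{-1}f\|_\star\lesssim(\nu/\sigma)\|f\|_\diamond$. By (4.1), it follows that $\|M_0^{-1}M_1\|_\star\le1/2$. Hence $M$ is invertible and
$$\|M^{-1}f\|_\star\lesssim(\nu/\sigma)\|f\|_\diamond.$$

For the error bound, let $X=(R^*)^{-1}PE$. Then
$$M_0X=\Gamma E,\qquad X^*M_0X=E^*R^{-1}\Gamma E=\sum_kg_k.$$
Since $|u(0)|\le\|u\|_\star$ for $u\in\mathcal K$, we have $\|PEa\|_\diamond\le|a|$, and so $\|Xa\|_\star\le24|a|$.

Write $b=MX+e$ with $e=b_1-M_1X$. By (B.4), $\|ea\|_\diamond\lesssim\varepsilon\ell|a|$. As $M$ is Hermitian,
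$$b^*M^{-1}b-\sum_kg_k=X^*M_1X+X^*e+e^*X+e^*M^{-1}e.$$
The first three terms have norm $O(\varepsilon\ell)$. The last has norm $O(\varepsilon^2\ell^2\nu/\sigma)$, which is $O(\varepsilon\ell)$ by (4.1). This proves (B.1) and Theorem 4.1. ∎

## Appendix C. Proof of Corollary 5.1

We bound the least-squares error in the frequency domain, as in [7, 17]. Let $\mathbf U$ be the $N\times Tp$ matrix of regressors. Under our assumption on $N$, Lemma C.2 of [10] states that
$$\tfrac12N\sigma_u^2I\preceq\mathbf U^*\mathbf U\preceq2N\sigma_u^2I,$$
except with probability $(2\bar Np)^{-\log^2(2Tp)\log(2\bar Np)}$. Condition on inputs for which this holds, and consider the error polynomial
$$\mathcal E(\zeta)=\hat D-D+\sum_{k<2L}(\hat g_k-g_k)\zeta^{k+1}.$$
It is linear in the regression residual, which has two parts.

The first part is $\sum_{k\ge T-1}g_ku_{t-1-k}$, where $u_t=0$ for $t\le0$. The matrix with these rows has norm at most $\beta_T\|[u_1,\dots,u_{\bar N}]\|\le2\beta_T\|\mathbf U\|$. Its contribution to $\|\mathcal E\|_\inf$ is therefore at most $2\sqrt T\beta_T\|\mathbf U\|\|\mathbf U^\dagger\|\le4\sqrt T\beta_T$, where $\|\mathcal E\|_\inf$ denotes $\max_{|\zeta|=1}\|\mathcal E(\zeta)\|$.

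The second part is the output due to $w$ and $z$. Stacked over time, it is a centered Gaussian vector, independent of the inputs, with covariance at most $s^2I$. Fix $\zeta$ and unit vectors $a\in\mathbb C^m$, $a'\in\mathbb C^p$. The contribution of this part to $a^*\mathcal E(\zeta)a'$ is a centered complex Gaussian with second moment at most $2s^2T/(N\sigma_u^2)$.

By Bernstein's inequality for polynomials, $O(T)$ equally spaced values of $\zeta$ determine the supremum up to a constant factor. A union bound over these values and over $1/4$-nets of the two unit spheres gives $\max_{|\zeta|=1}\|\mathcal E(\zeta)\|\le\varepsilon_N$ with probability at least $1-\gamma$. This maximum dominates both $\|\hat D-D\|$ and $\|\hat H-H\|$, so Theorem 4.1 applies. ∎
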